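# Estimating Implicit Regularization When the Design Depends on the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient matching estimates an implicit regularizer by regressing the loss gradient of a trained model on the gradients of $r$ candidate regularizers. Rudoler, Tan, Hooker and Kording proved that its error is of order $\sqrt{r/p_{\rm eff}}$, provided the noise is centered and sub-Gaussian conditionally on the regression design. Training noise violates this condition, because the design is computed from weights that the noise has moved. Least squares can then be inconsistent. Here we remove the condition and let the design depend on the noise in any way. We keep the same rate, up to a log-determinant term, once conditioning is measured over the convex hull of the designs that training may produce. The earlier theorem is the case of a one-point hull. Lower bounds show that both changes are forced. The hull governs identifiability for every product class of designs, and the log-determinant is needed even for two regularizers and Gaussian noise. The guarantee applies to the last iterate of SGD on quadratic objectives and to Langevin endpoints of nonconvex objectives at unknown temperature.

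## 1 Introduction

Training procedures favor some solutions over others, and this preference is thought to help large networks generalize. It can be derived by hand only for simple models, so one would like to measure it. Rudoler et al. [1] do so by *gradient matching*. If the trained weights $\hat\theta\in\mathbb R^p$ nearly minimize $\mathcal L+\sum_{j\le r}\lambda_j\mathcal R_j$, then $b=-\nabla\mathcal L(\hat\theta)$ is close to $\Phi\Lambda$. Here $\Lambda=(\lambda_j)$, and the design $\Phi$ has columns $\nabla\mathcal R_j(\hat\theta)$.

Their main guarantee [1, Theorem 1] concerns the model
$$b=\Phi\Lambda^\star+\xi+a, \tag{1}$$
with noise $\xi$ and bias $a$. It says that least squares satisfies, with probability at least $1-\delta$,
$$\|\hat\Lambda_{\rm LS}-\Lambda^\star\|\le \frac{2\sqrt2\,\sigma}{\sqrt\kappa}\sqrt{\frac{r\log5+\log(2/\delta)}{p_{\rm eff}}}+\frac{\alpha}{\sqrt\kappa}. \tag{2}$$
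In this bound $\kappa$ measures conditioning and $\alpha$ measures bias. The effective parameter count $p_{\rm eff}=p/\rho$ accounts for correlated errors. The theorem assumes *exogeneity*: $\xi$ is centered and sub-Gaussian given $\Phi$.

Weight decay shows how restrictive this is. Its gradient reveals $\hat\theta$, so on a fixed training set $\Phi$ determines $b$, and exogeneity forces $\xi=0$. All the randomness of training must then be charged to $\alpha$, which need not shrink with $p$. Section 3 shows that least squares can indeed converge to the wrong coefficient.

Existing regression theory does not fill this gap. Self-normalized bounds require each row of the design to be chosen before its noise [3, 4]. Instrumental-variable bounds require instruments to be supplied [9, 10]. Appendix E compares these approaches with ours.

Our observation is that convexity supplies instruments. If a convex set of possible designs contains no rank-deficient matrix, then each error direction can be detected by a fixed vector, whichever design occurs.

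We make four contributions:

- **A PAC bound without exogeneity.** Under arbitrary dependence between $\Phi$ and $\xi$, we prove (2) with larger constants and an added observable log-determinant (Theorem 1).
- **Matching lower bounds.** Both the convex hull and the log-determinant are necessary (Theorems 4 and 5).
- **Extensions.** The method covers nonparametric classes and trajectories, and it has a variant that solves few convex programs (Theorems 2 and 3, Proposition 2).
- **Guarantees for training noise.** We verify the noise assumption for two training procedures under which exogeneity fails.

## 2 Estimating implicit regularization without exogeneity

### 2.1 Framework for estimation

**Setup.** We observe $(\Phi,b)$ obeying (1), with $\Phi\in\mathbb R^{p\times r}$. When several endpoints are stacked, $p$ counts all equations. Unmarked norms are Euclidean, and $\|h\|_Q^2=h^\top Qh$.

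**A class of possible designs.** Before the noise is drawn, fix a convex set $\mathcal C$ of $p\times r$ matrices. Typically $\mathcal C$ is the convex hull of $\{\Phi(\theta):\theta\in\Theta\}$, where $\Theta$ is a region in which training is expected to end. Fix also a matrix $Q$ with
$$\Psi^\top\Psi\succeq Q\succeq\kappa pI\succ0\qquad\text{for all }\Psi\in\mathcal C .$$

**One instrument for each direction.** For $h\ne0$, let $w(h)$ be the point nearest the origin in the closure of $\mathcal Ch=\{\Psi h:\Psi\in\mathcal C\}$. Put $e(h)=w(h)/\|w(h)\|$. The projection inequality for convex sets gives
$$\langle e(h),\Psi h\rangle\ge\|w(h)\|\ge\|h\|_Q\qquad\text{for all }\Psi\in\mathcal C. \tag{3}$$
So $e(h)$ detects an error in direction $h$, although it was chosen without seeing the noise.

**Learning the regularizer.** For $\|u\|_Q=1$, we average the instruments over the Gaussian law $q_u=\mathcal N\big(u,(4r\,\Phi^\top\Phi)^{-1}\big)$. We then match gradients in the resulting seminorm:
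$$J(x)=\sup_{\|u\|_Q=1}\big|\mathbb E_{h\sim q_u}\langle e(h),x\rangle\big|,\qquad \hat\Lambda\in\arg\min_\Lambda J(b-\Phi\Lambda). \tag{4}$$
This is a convex problem. It uses $\mathcal C$ and $Q$, but not the noise level, the noise covariance, the bias or $\delta$.

**Example: quadratic penalties near a checkpoint.** Let $\mathcal R_j=\frac12\theta^\top A_j\theta$ with $A_j$ symmetric, and write $A_h=\sum_jh_jA_j$. Let $\Theta$ be a closed ball around $\theta_0$. A valid $Q$ exists exactly when $\Theta$ misses the kernel of every $A_h$ with $h\neq0$. In that case $w(h)=\nu A_h(A_h^2+\nu I)^{-1}\theta_0$ for a Lagrange multiplier $\nu=\nu(h)$. The instruments are generally nonlinear in $h$.

### 2.2 Regularizer identification

**How accurate is the estimate?** Define the observable quantity
$$\Delta=\log\det(Q^{-1}\Phi^\top\Phi),$$
which is nonnegative when $\Phi\in\mathcal C$. Theorem 1 in Appendix A shows that, outside an event of probability $\delta$, if $\Phi\in\mathcal C$ then
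$$\boxed{\;\|\hat\Lambda-\Lambda^\star\|\le\frac{8\sigma}{\sqrt\kappa}\sqrt{\frac{r+\Delta/2+\log(2/\delta)}{p_{\rm eff}}}+\frac{4\alpha}{\sqrt\kappa}\;} \tag{5}$$
however $\Phi$ depends on $\xi$. Under exogeneity we may condition on $\Phi$ and take $\mathcal C=\{\Phi\}$ and $Q=\Phi^\top\Phi$. Then $\Delta=0$, the estimator is least squares, and (5) is (2) up to numerical constants.

**Why the convex hull?** Suppose each of $m$ endpoints has its design in a compact set $\mathcal S_0$, which need not be convex. Theorems 1 and 4 give a dichotomy. If every matrix in $\operatorname{conv}\mathcal S_0$ has full column rank, the minimax error is of order $m^{-1/2}$. Otherwise no estimator is uniformly consistent, even when every member of $\mathcal S_0$ is perfectly conditioned.

**Why the log-determinant?** Theorem 5 gives convex classes on which every estimator pays the term $r+\Delta$, even under known Gaussian noise. Proposition 1 shows that a few fixed instruments cannot replace (4).

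**Choosing the class after training.** One may list classes $\mathcal C_1,\mathcal C_2,\dots$ in advance, with weights $\omega_j$ summing to one. Balls of growing radius around the initialization give a natural list. By a union bound, any class that turns out to contain $\Phi$ may be used, with $\delta\omega_j$ in place of $\delta$.

## 3 Case Studies

Write $F=\mathcal L+\sum_j\lambda_j^\star\mathcal R_j$, so that $b-\Phi\Lambda^\star=-\nabla F(\hat\theta)$. We check that this residual is marginally sub-Gaussian, up to a bias. That is all Theorem 1 asks of the noise.

**The last iterate of SGD.** Let $F$ be quadratic, with Hessian $0\preceq H\preceq MI$ and a minimizer $\theta^\circ$. Run
$$\theta_{t+1}=\theta_t-\eta(\nabla F(\theta_t)+\zeta_t),\qquad \eta\le1/M,$$
from a fixed $\theta_0$. Assume $\mathbb E[e^{\langle v,\zeta_t\rangle}\mid\text{past}]\le e^{s^2\|v\|^2/2}$ for all $v$. The noise may be anisotropic, non-Gaussian and state-dependent. Unrolling the recursion gives $-\nabla F(\theta_T)=\xi+a$, where
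$$\xi=\eta\sum_{t<T}H(I-\eta H)^{T-1-t}\zeta_t,\qquad a=-H(I-\eta H)^T(\theta_0-\theta^\circ).$$
For $x\in[0,1]$ we have $x^2\sum_{j<T}(1-x)^{2j}\le x$ and $x(1-x)^T\le1/(eT)$. Apply these to the eigenvalues of $\eta H$ and condition on the past one step at a time. Then (5) holds with
$$\sigma^2=\eta Ms^2,\qquad\rho=1,\qquad\alpha\le\frac{\|\theta_0-\theta^\circ\|}{e\,\eta T\sqrt p}.$$

**Langevin endpoints.** Let $\hat\theta$ have density proportional to $e^{-F/\tau}$. Assume $\nabla F$ is $M$-Lipschitz; $F$ need not be convex. Put $\xi=-\nabla F(\hat\theta)$. Translation invariance of Lebesgue measure gives
$$1=\mathbb E\,e^{-(F(\hat\theta+\tau v)-F(\hat\theta))/\tau}\ge\mathbb E\,e^{\langle v,\xi\rangle-\tau M\|v\|^2/2}.$$
This sub-Gaussian property is known [15]. It yields (5) with $\sigma^2=\tau M$, $\rho=1$ and $\alpha=0$. The estimator never uses $\tau$.

**Failure of least squares.** Take $\mathcal L=\frac12\|\theta-c\|^2$ with $\|c\|^2=p$, and the penalty $\frac\lambda2\|\theta\|^2$ with $\lambda\in[0,1]$. At stationarity with isotropic Gaussian noise, both procedures give $\hat\theta=c/(1+\lambda)+\sqrt v\,G$. Here $G$ is standard Gaussian and $v>0$ does not depend on $p$. By the law of large numbers, as $p\to\infty$,
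$$\hat\lambda_{\rm LS}=\frac{\langle c,\hat\theta\rangle}{\|\hat\theta\|^2}-1\longrightarrow\frac{1+\lambda}{1+v(1+\lambda)^2}-1\ne\lambda .$$
In contrast, the class $\mathcal C=\{\theta:\langle\theta,c\rangle\ge p/3\}$ has $\kappa=1/9$. It contains $\Phi=\hat\theta$ with probability at least $1-e^{-p/(72v)}$. So (5) gives error $O_P(p^{-1/2})$.

## 4 Conclusions

The $\sqrt{r/p_{\rm eff}}$ guarantee for gradient matching survives arbitrary dependence between the design and the noise. The price is that conditioning must hold on a convex hull, and that a log-determinant appears. Neither can be avoided in general.

The results have limitations. The class of designs, or a list of classes, must be fixed in advance, and our constants are larger than those in (2). We do not know how to attain (5) in time polynomial in $r$. The variant in Appendix D loses a factor of order $\sqrt r$, up to a logarithm. Finally, we have not verified the noise assumption for nonconvex SGD away from equilibrium.

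## Appendix A: PAC Guarantees

### A.1 Linear parameterized case

**Setup.** Probabilities may be conditional on any side information. The objects $\mathcal C,Q,\Sigma,\sigma,\rho$ are fixed given that information. Let $P_\Psi$ be the orthogonal projection onto the column space of $\Psi$.

**Assumption 1 (Well-specification without exogeneity).** Equation (1) holds, and $\mathcal C$ is nonempty and convex.

- *(Sub-Gaussian errors)* For some $\sigma>0$ and all $v\in\mathbb R^p$, $\mathbb E\,e^{\langle v,\xi\rangle}\le e^{\sigma^2v^\top\Sigma v/2}$.
- *(Conditioning)* For some $\rho>0$, every $\Psi\in\mathcal C$ satisfies $\Psi^\top\Psi\succeq Q\succeq\kappa pI\succ0$ and $\Psi^\top\Sigma\Psi\preceq\rho\,\Psi^\top\Psi$.
- *(Bias)* $\alpha=\sup_{\Psi\in\mathcal C}\|P_\Psi a\|/\sqrt p$.

These are the constants of [1], taken uniformly over $\mathcal C$. We always have $\alpha\le\|a\|/\sqrt p$. The triple $(\Phi,\Lambda^\star,a)$ may be random and may depend on $\xi$ arbitrarily. The class $\mathcal C$ may be unbounded.

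**Theorem 1 (PAC bound without exogeneity).** *Under Assumption 1, there is an event of probability at least $1-\delta$ on which the following holds. If $\Phi\in\mathcal C$, then (4) has a minimizer, and every minimizer satisfies*
$$\|\hat\Lambda-\Lambda^\star\|_Q\le8\sigma\sqrt{\rho\big(r+\Delta/2+\log(2/\delta)\big)}+4\alpha\sqrt p .$$

Dividing by $\sqrt{\kappa p}$ gives (5). When $\mathcal C=\{\Phi\}$, all instruments lie in the column space of $\Phi$. The least-squares residual then has $J=0$, and by (6) below least squares is the only minimizer.

*Proof.* We first note that $w$ is Borel. Take a dense sequence $(\Psi_n)$ in $\mathcal C$. For each $j$, let $n_j$ be the first index with $\|\Psi_{n_j}h\|\le\inf_n\|\Psi_nh\|+1/j$. The parallelogram law gives $\Psi_{n_j}h\to w(h)$. The same limit shows that
$$e(h)^\top\Sigma e(h)\le\rho,\qquad|\langle e(h),a\rangle|\le\alpha\sqrt p .$$
In particular, $J(a)\le\alpha\sqrt p$.

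*Step 1: the seminorm detects every error.* Let $\Phi\in\mathcal C$, $\|u\|_Q=1$ and $h\sim q_u$. By (3),
$$\langle e(h),\Phi u\rangle\ge\|h\|_Q-\|\Phi(h-u)\|.$$
Jensen's inequality gives $\mathbb E\|h\|_Q\ge1$, and a direct computation gives $\mathbb E\|\Phi(h-u)\|^2=1/4$. By homogeneity,
$$J(\Phi g)\ge\tfrac12\|g\|_Q\qquad\text{for all }g\in\mathbb R^r. \tag{6}$$
The objective in (4) is therefore coercive. It is also continuous, so it has a minimizer. By (6), the triangle inequality and optimality,
$$\|\hat\Lambda-\Lambda^\star\|_Q\le2J(b-\Phi\hat\Lambda)+2J(b-\Phi\Lambda^\star)\le4J(\xi)+4\alpha\sqrt p. \tag{7}$$

*Step 2: an event that does not involve $\Phi$.* Put $s^2=\sigma^2\rho$. For fixed $h\neq0$, the variable $X_h=\langle e(h),\xi\rangle$ satisfies $\mathbb Ee^{tX_h}\le e^{t^2s^2/2}$ for all $t$. Integrating over $t\sim\mathcal N(0,1/(2s^2))$ gives $\mathbb Ee^{X_h^2/(4s^2)}\le\sqrt2$. Let $\pi=\mathcal N(0,(rQ)^{-1})$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
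$$Z:=\int e^{X_h^2/(4s^2)}\,d\pi(h)\le\sqrt2/\delta. \tag{8}$$

*Step 3: change of measure.* For every probability measure $q$, the Donsker–Varadhan inequality gives
$$\mathbb E_qX_h^2\le4s^2\big(\mathrm{KL}(q\|\pi)+\log Z\big).$$
This inequality is deterministic, so it applies to the random measures $q_u$. Since $\Phi^\top\Phi\succeq Q$, the Gaussian formula gives
$$\mathrm{KL}(q_u\|\pi)=\tfrac18\operatorname{tr}\big(Q(\Phi^\top\Phi)^{-1}\big)+r\log2+\tfrac12\Delta\le r+\tfrac12\Delta .$$
By Cauchy–Schwarz,
$$J(\xi)^2\le4s^2\big(r+\Delta/2+\log Z\big). \tag{9}$$
Combining (7), (8) and (9) proves the theorem. ∎

### A.2 Nonparametric case

**Setup.** Let $\mathscr R$ be a class of differentiable regularizers, and fix a set $\Theta$ of endpoints. Suppose $b=\nabla R^\star(\hat\theta)+\xi+a$, with $R^\star\in\mathscr R$ and $\xi$ as in Assumption 1. Define
$$K(R,R')=\overline{\operatorname{conv}}\{\nabla R(\theta)-\nabla R'(\theta):\theta\in\Theta\},\qquad d(R,R')=\operatorname{dist}(0,K(R,R'))/\sqrt p .$$
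Assume $v^\top\Sigma v\le\rho\|v\|^2$ on all these sets.

Let $R_1,\dots,R_N$ be an $\epsilon$-net of $\mathscr R$ for the distance $\sup_{\Theta}\|\nabla R-\nabla R'\|/\sqrt p$. For $i<j$ with $d(R_i,R_j)>0$, let $e_{ij}$ be the normalized point of $K(R_i,R_j)$ nearest the origin. Put $J'(x)=\max_{i<j}|\langle e_{ij},x\rangle|$. Choose $\hat R$ in the net to minimize $J'(b-\nabla R(\hat\theta))$.

**Theorem 2 (Nonparametric bound).** *With probability at least $1-\delta$, if $\hat\theta\in\Theta$ then*
$$d(\hat R,R^\star)\le3\epsilon+\frac{2\|a\|}{\sqrt p}+4\sigma\sqrt{\frac{\log(N/\delta)}{p_{\rm eff}}}.$$

For a one-point $\Theta$ this is the familiar entropy bound. The new content is that $\hat\theta$ may depend on $\xi$.

*Proof.* A union bound gives $J'(\xi)\le2\sigma\sqrt{\rho\log(N/\delta)}$ with probability at least $1-\delta$. Let $R_i$ be within $\epsilon$ of $R^\star$. The projection inequality and optimality give
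$$\sqrt p\,d(\hat R,R_i)\le J'\big(\nabla\hat R(\hat\theta)-\nabla R_i(\hat\theta)\big)\le2J'\big(b-\nabla R_i(\hat\theta)\big)\le2\big(J'(\xi)+\|a\|+\epsilon\sqrt p\big).$$
Comparing convex combinations term by term gives $d(\hat R,R^\star)\le d(\hat R,R_i)+\epsilon$. ∎

## Appendix B: Estimation along a trajectory

**Setup.** Let $b_t=\Phi_t\Lambda^\star+\xi_t+a_t$. The noise is adapted to a filtration $(\mathcal F_t)$ and satisfies
$$\mathbb E[e^{\langle v,\xi_t\rangle}\mid\mathcal F_{t-1}]\le e^{\sigma^2v^\top\Sigma_tv/2},$$
with $\Sigma_t$ predictable. Let $\mathcal C_t$ be a predictable convex set, meaning that it has a dense sequence of $\mathcal F_{t-1}$-measurable matrices. Assume $\Psi^\top\Sigma_t\Psi\preceq\rho\Psi^\top\Psi$ on $\mathcal C_t$. The design $\Phi_t$ may depend on present and future noise.

Fix $Q\succ0$. At time $T$, stack the first $T$ equations and use $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_T$ in (4) and in the definition of $\alpha$. Let $\mathcal E_T$ be the event that $\Phi\in\mathcal C$ and that $\Psi^\top\Psi\succeq Q$ for all $\Psi\in\mathcal C$.

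**Theorem 3 (Trajectory bound).** *With probability at least $1-\delta$, at every time $T$ for which $\mathcal E_T$ holds,*
$$\|\hat\Lambda-\Lambda^\star\|_Q\le8\sigma\sqrt{\rho\big(r+\Delta+\log(2/\delta)\big)}+4\alpha\sqrt p .$$

For one-point sets $\mathcal C_t$, this recovers the Euclidean error bound implied by [4], up to constants. Theorem 3 thus extends that bound to designs that are not predictable.

*Proof.* The vector $w(h)$ is the stack of the predictable nearest points $w_t(h)$ of $\overline{\mathcal C_th}$. Put
$$Y_T=\sum_{t\le T}\langle w_t(h),\xi_t\rangle,\qquad U_T=\sum_{t\le T}\|w_t(h)\|^2,\qquad c=\|h\|_Q^2,\qquad s^2=\sigma^2\rho.$$
For each real $\beta$, the process $\exp(\beta Y_T-\beta^2s^2U_T/2)$ is a supermartingale. Mixing over $\beta\sim\mathcal N(0,1/(s^2c))$ and then over $h\sim\pi$ gives the nonnegative supermartingale
$$\int\sqrt{\frac c{c+U_T}}\,\exp\Big(\frac{Y_T^2}{2s^2(c+U_T)}\Big)\,d\pi(h),$$
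which starts at 1. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$.

On $\mathcal E_T$, all eigenvalues of $Q^{-1}\Phi^\top\Phi$ are at least 1, so the largest is at most $e^\Delta$. Hence $c\le U_T\le\|\Phi h\|^2\le e^\Delta c$. Since $X_h=Y_T/\sqrt{U_T}$, the integrand is at least $(2e^\Delta)^{-1/2}e^{X_h^2/(4s^2)}$. Therefore $Z\le\sqrt2\,e^{\Delta/2}/\delta$. Inequalities (7) and (9) are deterministic, and they finish the proof. ∎

## Appendix C: Lower bounds

Throughout this appendix, $\Sigma=\rho I$, $s=\sigma\sqrt\rho$, $a=0$, and $\Lambda^\star$ is deterministic. Estimators may be randomized and may know the class of designs.

### C.1 Necessity of the convex hull

**Setup.** Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$. Each $\mathcal S_i$ is a compact set of row blocks with operator norm at most $B$. A block may be a whole endpoint, or a single weight when the regularizers are separable. Put
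$$\kappa=\min_{\Psi\in\operatorname{conv}\mathcal S}\lambda_{\min}(\Psi^\top\Psi/p)\ge0 .$$

**Theorem 4 (Lower bound for every product class).** *Let $\delta<1/4$. For every estimator there is a model (1) with $\Phi\in\mathcal S$, independent blocks, and noise as in Assumption 1, in which*
$$\|\hat\Lambda-\Lambda^\star\|\ge\frac12\min\Big\{\sigma\sqrt{\frac{\log(1/(4\delta))}{\kappa\,p_{\rm eff}}},\ \frac{s}{\sqrt2B}\Big\}$$
*with probability at least $\delta$.*

For $\kappa>0$, Theorem 1 applies with $\mathcal C=\operatorname{conv}\mathcal S$ and $Q=\kappa pI$, and then $\Delta\le\bar\Delta:=r\log(mB^2/(\kappa p))$. The two bounds agree up to an absolute constant, for every such class, whenever
$$r+\bar\Delta\le\log(1/(4\delta))\le\kappa p/(2B^2).$$
For identical blocks, $\kappa$ and $\bar\Delta$ do not depend on $m$. This gives the dichotomy in Section 2.2.

*Proof.* Choose $\bar\Psi\in\operatorname{conv}\mathcal S$ and a unit vector $h$ with $\|\bar\Psi h\|^2=\kappa p$. Draw the blocks $\Phi_i\in\mathcal S_i$ independently, with means $\bar\Psi_i$. Let $G$ be an independent standard Gaussian vector, and let $\epsilon$ be the minimum in the statement. Consider two models:
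$$\Lambda^\star=0,\quad\xi=\epsilon(\Phi-\bar\Psi)h+\tfrac{s}{\sqrt2}G;\qquad\qquad\Lambda^\star=\epsilon h,\quad\xi=\tfrac s{\sqrt2}G .$$
By Hoeffding's lemma, the first noise is sub-Gaussian with variance proxy $\epsilon^2B^2+s^2/2\le s^2$. So both models are admissible.

The design has the same law in both models. Given $\Phi$, the two laws of $b$ are Gaussian with covariance $s^2I/2$, and their means differ by $\epsilon\bar\Psi h$. The divergence between the models is therefore
$$\mathrm{KL}=\epsilon^2\kappa p/s^2\le\log(1/(4\delta)).$$
The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$. Apply it to $A=\{\|\hat\Lambda\|\ge\epsilon/2\}$. ∎

### C.2 Necessity of the log-determinant

The next lemma hides many unrelated vectors inside one convex, well-conditioned class.

**Lemma 1.** *Let $r\ge2$, $k+r\le p$ and $\kappa>0$. Given unit vectors $z_1,\dots,z_n\in\mathbb R^k$, put*
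$$K_i=\{v\in\mathbb R^k:\langle v,z_i\rangle\ge\tfrac12,\ \|v\|\le2\}.$$
*There are unit vectors $h_1,\dots,h_n\in\mathbb R^r$ and a compact convex class $\mathcal C$ with two properties.*

1. *Every $\Psi\in\mathcal C$ satisfies $\Psi^\top\Psi\succeq\kappa pI$ and $\log\det(\Psi^\top\Psi/(\kappa p))\le12r+8\log n$.*
2. *For each $i$ and $v\in K_i$, the class contains a matrix $\Psi_{i,v}$ with $\Psi_{i,v}h_i=4\sqrt{\kappa p}\,(v,0)$.*

*Proof.* Let $\gamma=\frac12n^{-1/(r-1)}$. By a volume argument, the unit ball of $\mathbb R^{r-1}$ contains $n$ points $y_i$ at mutual distances at least $2\gamma$. Set $h_i=(1,y_i)/\sqrt{1+\|y_i\|^2}$.

For unit vectors, the quantity
$$\operatorname{sn}(h,h')=\sqrt{1-\langle h,h'\rangle^2}=\|hh^\top-h'h'^\top\|_{\rm op}$$
obeys the triangle inequality. Lagrange's identity gives $\operatorname{sn}(h_i,h_j)\ge\|y_i-y_j\|/2\ge\gamma$ for $i\ne j$. With $A=20/\gamma^2$, define
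$$\Psi_{i,v}=4\sqrt{\kappa p}\begin{pmatrix}vh_i^\top\\A(I-h_ih_i^\top)\\0\end{pmatrix},$$
and let $\mathcal C$ be the convex hull of these matrices. Property 2 is immediate.

Each $K_i$ is convex, so every $\Psi\in\mathcal C$ has the form $\sum_i\omega_i\Psi_{i,v_i}$ for a probability vector $\omega$. Fix a unit vector $h$. We show that one block of $\Psi h/(4\sqrt{\kappa p})$ has norm at least $1/4$.

The second block has inner product $A\sum_i\omega_i\operatorname{sn}(h,h_i)^2$ with $h$. If this is at least $1/4$, we are done. Otherwise, the indices with $\operatorname{sn}(h,h_i)\ge\gamma/2$ have total weight at most $1/20$. By separation, only one index $j$ remains. It has $\omega_j\ge19/20$ and $|\langle h,h_j\rangle|\ge\sqrt3/2$. The first block then has norm at least
$$\frac{19}{20}\cdot\frac{\sqrt3}2\cdot\frac12-\frac2{20}>\frac14 .$$
This proves $\Psi^\top\Psi\succeq\kappa pI$.

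Finally, $\|\Psi\|_{\rm op}\le4\sqrt{\kappa p}\,(A+2)\le88\sqrt{\kappa p}/\gamma^2$. The log-determinant is therefore at most $2r\log(88/\gamma^2)\le12r+8\log n$. ∎

**Theorem 5 (Lower bound under Gaussian noise).** *Let $r\ge2$, $\kappa>0$, and let $k$ be an integer with $\max(r,36)\le k\le p-r$. There is a convex class satisfying the conditioning assumption with $Q=\kappa pI$, on which $\Delta\le18k$, and for which the following holds. For every estimator there is a model with $\Phi\in\mathcal C$ and $\xi\sim\mathcal N(0,s^2I)$ in which*
$$\|\hat\Lambda-\Lambda^\star\|\ge\frac{\sigma}{8\sqrt\kappa}\sqrt{\frac{k}{p_{\rm eff}}}$$
*with probability at least $1/4$.*

At constant confidence this matches (5) over the whole range of $k$. In particular, (5) is false without $\Delta$, for every estimator, already when $r=2$.

*Proof.* Apply Lemma 1 to the $2^k$ vectors $z_\zeta=\zeta/\sqrt k$ with $\zeta\in\{\pm1\}^k$. This gives $\Delta\le12r+6k\le18k$.

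Let $G,G'\in\mathbb R^k$ and $G''\in\mathbb R^{p-k}$ be independent standard Gaussian vectors. Put
$$\zeta=\operatorname{sign}(G),\qquad v=(G-G')/\sqrt k .$$
The variable $\langle v,z_\zeta\rangle$ has mean $\sqrt{2/\pi}$ and variance $(2-2/\pi)/k$. The variable $\|v\|^2$ has mean 2 and variance $8/k$. By Chebyshev's inequality, the event $\mathcal E=\{v\in K_\zeta\}$ has probability at least $1-18/k\ge1/2$.

Set $\Phi=\Psi_{\zeta,v}$ on $\mathcal E$, and $\Phi=\Psi_{\zeta,z_\zeta}$ otherwise. With $\epsilon=s\sqrt k/(4\sqrt{\kappa p})$, consider the following models.

- In the null model, $\Lambda^\star=0$ and $\xi=s(G,G'')$.
- In model $\zeta_0$, we condition on $\zeta=\zeta_0$ and take $\Lambda^\star=\epsilon h_{\zeta_0}$ and $\xi=s(G',G'')$.

The noise is exactly $\mathcal N(0,s^2I)$ in each model. On $\mathcal E$ we have $\epsilon\Phi h_\zeta=s(G-G',0)$, so the null model and model $\zeta$ produce the same pair $(\Phi,b)$. The estimate is then at distance at least $\epsilon/2$ from either $0$ or $\epsilon h_\zeta$.

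Hence the null failure probability, plus the average failure probability over $\zeta_0$, is at least $1/2$. Some model therefore fails with probability at least $1/4$. ∎

**Proposition 1 (Few fixed instruments do not suffice).** *For $r=2$ and $p\ge4$, there is a convex class with $Q=\kappa pI$ and $\Delta\le24+8\log p$ that has the following property. For every matrix $W$ with at most $p/2-1$ columns, some $\Psi\in\mathcal C$ makes $W^\top\Psi$ rank-deficient.*

On this class, the moment equations $W^\top(b-\Phi\Lambda)=0$ cannot identify $\Lambda$, even without noise. Theorem 1 still gives error of order $\sqrt{\log p/p_{\rm eff}}$.

*Proof.* Apply Lemma 1 to the standard basis $z_1,\dots,z_k$, with $k=p-2$. Truncate the columns of $W$ to their first $k$ coordinates, and let $P$ project onto their span. Since $\operatorname{tr}P\le k/2$, some $i$ has $\|Pz_i\|^2\le1/2$. Then $v=z_i-Pz_i$ lies in $K_i$, and $W^\top\Psi_{i,v}h_i=0$. ∎

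## Appendix D: Computing with few instruments

Each instrument requires one convex program over $\mathcal C$, but (4) uses a continuum of instruments. A greedy variant needs far fewer. Change variables so that $Q=I$, and suppose $\|\Phi\|_{\rm op}\le L$ for a known $L\ge1$.

Start from $A=0$. While $\lambda_{\min}(A)<1/8$, repeat the following steps.

1. Take a unit eigenvector $u$ for the smallest eigenvalue of $A$.
2. Round $u$ to a nearest point $h$ of the lattice $(2L\sqrt r)^{-1}\mathbb Z^r$.
3. Record $e_j=e(h)$ and $c_j=\Phi^\top e_j$, and add $c_jc_j^\top$ to $A$.

Return $\tilde\Lambda=A^{-1}\sum_jc_j\langle e_j,b\rangle$.

**Proposition 2.** *Under Assumption 1, if $\Phi\in\mathcal C$, the loop stops after $m=O(r\log(eL))$ steps. With probability at least $1-\delta$, if $\Phi\in\mathcal C$ then*
$$\|\tilde\Lambda-\Lambda^\star\|_Q\le\sqrt{8m}\,\Big(\sigma\sqrt{2\rho\,\big(r\log(13L)+\log(2/\delta)\big)}+\alpha\sqrt p\Big).$$

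*Proof.* Rounding gives $\|h-u\|\le1/(4L)$. By (3), $\langle c_j,u\rangle\ge\|h\|-1/4\ge1/2$. Before the update we have $u^\top(A+I/8)u<1/4$, so Cauchy–Schwarz gives $c_j^\top(A+I/8)^{-1}c_j\ge1$.

Each step therefore at least doubles $\det(A+I/8)$. Bounding the determinant through the trace gives $2^m\le(1+8mL^2/r)^r$. Hence $m=O(r\log(eL))$.

The lattice cells around all possible points $h$ are disjoint and lie in the ball of radius $3/2$. The unit ball has volume at most $(2\pi e/r)^{r/2}$, so there are at most $(13L)^r$ such points. A union bound controls $|\langle e(h),\xi\rangle|$ at all of them. At termination $A\succeq I/8$, which gives
$$\|\tilde\Lambda-\Lambda^\star\|\le\sqrt{8m}\,\max_j|\langle e_j,\xi+a\rangle|. \qquad ∎$$

## Appendix E: Related work on regression with dependent designs

The closest result is Theorem 1 of Rudoler et al. [1], whose model and constants we adopt. For exogenous designs, the quadratic-form inequality of Hsu et al. [2] gives a sharper, trace-dependent bound. Wang and Gong [16] used the same least-squares fit to recover explicit hyperparameters. Aswani et al. [17] showed that residual-based inverse optimization can be inconsistent under noise. Score matching [18] and fluctuation-dissipation relations [19] suggest corrections, but they need a model of the noise or its covariance.

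Lai and Wei [3] and Abbasi-Yadkori et al. [4] treat predictable designs. The log-determinant is familiar from that setting, and Appendix B uses the method of mixtures of [4, 5]. Logarithmic lower bounds for adaptive designs appear in [6, 7], and recent work on scale-invariant bounds appears in [8]. These results rely on a martingale ordering of the rows. Theorem 1 needs no ordering.

Xia et al. [9] give finite-sample bounds for given instruments. Gautier and Tsybakov [10] minimize a largest instrument correlation, and Juditsky and Nemirovski [13] minimize a largest contrast for a fixed design. Estimator (4) has the same form. For $r=1$ it reduces to an ordinary instrumental-variable estimator.

Two further ideas are borrowed. Nearest points of convex sets are a classical source of robust filters and tests [11, 12]. The Gaussian change of measure in Step 3 follows the PAC-Bayesian technique used by Catoni and Giulini [14]. The determinant-doubling argument in Appendix D is also standard, as in [4]. To our knowledge, what is new is the construction of instruments from the design class, the resulting bound under arbitrary dependence, and the lower bounds showing that it is sharp.
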